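# A Sharp One-Nat Bound on the Value of Depth in Infinitely Wide Nonlinear Gaussian Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascading Indian buffet process (CIBP) replaces one infinitely wide hidden layer by a stack of such layers. We ask how much this gains in the nonlinear Gaussian belief networks for which it was introduced. A single hidden layer is not a universal approximator in this model, and we find its worst-case error exactly. The law $P$ of any finite deep network has single-layer approximations $Q$ with $\mathrm{KL}(P\|Q)\le 1+\varepsilon$ and total variation error at most $1-1/e+\varepsilon$, in every dimension. Neither constant can be lowered. Both are approached as the data law converges to the image of a latent density under any analytic map whose image is not flat. They are also approached by a random CIBP network as the number of visible units grows with the hyperparameters held fixed. Finally, we construct sparse networks with two hidden layers against which a single layer of subexponential width loses a constant number of nats per visible unit.

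## 1. Introduction

A belief network describes a complicated distribution through simple conditional distributions on a directed graph. When some units are hidden, their number and arrangement must be chosen. The Indian buffet process (IBP; Griffiths and Ghahramani, 2006) removes the need to fix the width of a hidden layer. Adams, Wallach and Ghahramani (2010) extended it to the CIBP, which leaves the depth unbounded as well, and combined it with the nonlinear Gaussian units of Frey (1997). Their Section 3.1 takes a single infinite layer to be a universal approximator, citing Le Roux and Bengio (2008), and argues for depth on the ground that it gives a more useful prior. The cited theorem, however, concerns undirected models of binary data.

This paper shows that universality fails for the directed nonlinear Gaussian model and measures the failure. We first prove that no amount of depth gains more than one nat of expected log likelihood per observed vector over single layers of unbounded width. Our main result is the matching lower bound. It rests on a geometric inequality: no limit of sums of independent one-dimensional random vectors can spread more than $1/e$ of its mass over a curved analytic manifold. We deduce that a network drawn from the CIBP prior gains the full nat in the limit of many visible units. We then construct sparse deep networks against which a single layer needs exponential width to come close to the one-nat bound.

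## 2. Shallow and Deep Belief Networks

We consider finite layered networks with $d$ visible units in layer $0$ and edges directed from layer $m+1$ to layer $m$. A unit $v$ has bias $\gamma_v$, precision $\nu_v>0$ and a weight $W_{vv'}$ for each parent $v'$. Its value $u_v$ is generated by
$$
y_v=\gamma_v+\sum_{v'}W_{vv'}u_{v'},\qquad x_v=y_v+\nu_v^{-1/2}Z_v,\qquad u_v=\sigma(x_v),
$$
where the $Z_v$ are independent standard Gaussians and $\sigma(x)=\tanh(x/2)$. The sigmoid printed by Adams et al. is $-\sigma$, which amounts to changing signs.

Since $\sigma$ is invertible, we may compute divergences before applying it to the visible layer. The *law of a network* will mean the law in $\mathbb R^d$ of its visible variables $x_v$. It has the form $\mu*\mathcal N(0,\Sigma)$, where $\Sigma$ is diagonal and $\mu$, the law of the visible activations $y_v$, has compact support.

Let $\mathcal S_K$ be the set of laws of networks with a single hidden layer of $K$ units. We measure the value of depth for a law $P$ by
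$$
\Delta_K(P)=\inf_{Q\in\mathcal S_K}\mathrm{KL}(P\|Q),\qquad
\Delta(P)=\inf_K\Delta_K(P),\qquad
\Delta^{\mathrm{TV}}(P)=\inf_K\inf_{Q\in\mathcal S_K}\mathrm{TV}(P,Q).
$$
Logarithms are natural, and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

Our lower bounds hold against a larger class. Let $\mathcal L_K$ consist of the laws of
$$
c+\xi_1v_1+\dots+\xi_Kv_K,
$$
where $c\in\mathbb R^d$, the $v_i$ are fixed unit vectors, and the $\xi_i$ are independent real variables with arbitrary distributions. Let $\mathcal L$ be the weak closure of $\bigcup_K\mathcal L_K$. The units of a single hidden layer are independent, so $\mathcal S_K\subset\mathcal L_{K+d}$. The class $\mathcal L$ also contains all overcomplete linear independent component models with Gaussian noise. Both $\mathcal L_K$ and $\mathcal L$ are preserved by affine maps, and in particular by marginalization.

## 3. Infinitely Wide Belief Networks

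### 3.1 A single layer loses at most one nat

Independent hidden units can imitate a mixture model. Assign one unit to each of $K$ components and switch it on with probability $1/K$. With probability at least $1/e$, exactly one unit is on.

**Theorem 3.1.** *Let $P=\mu*\mathcal N(0,\Sigma)$ be the law of a finite network of any depth, and suppose that $|\Sigma^{-1/2}y|\le R$ on the support of $\mu$. For every $K\ge2$,*
$$
\Delta_K(P)\le 1+2^{d/2}e^{21R^2}/K .
$$
*Moreover $\Delta(P)\le1$ and $\Delta^{\mathrm{TV}}(P)\le1-1/e$.*

*Proof.* Rescale the coordinates so that $\Sigma=I$. Let $p$ be the density of $P$ and $\varphi$ the standard Gaussian density. Draw $a_1,\dots,a_K$ independently from $\mu$, and let $P_K$ have density $p_K(x)=K^{-1}\sum_k\varphi(x-a_k)$. Then
$$
\log\frac{p}{p_K}\le\frac{p}{p_K}-1=\frac{(p-p_K)^2}{p\,p_K}+\frac{p-p_K}{p}.
$$
For fixed $x$, the last term has mean zero over the $a_k$. As $a$ ranges over $|a|\le R$, the largest and smallest values of $\varphi(x-a)$ have ratio at most $e^{2R|x|+R^2/2}$. The first term therefore has mean at most $e^{4R|x|+R^2}/K$.

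Under $P$ we have $|x|\le R+|Z|$ with $Z$ standard Gaussian. Since $4R|Z|\le16R^2+|Z|^2/4$ and $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, we can fix $a_1,\dots,a_K$ with
$$
\mathrm{KL}(P\|P_K)\le2^{d/2}e^{21R^2}/K. \tag{1}
$$

Take hidden units $u_k=\sigma(t(Z_k-z))$, where $\mathbb P(Z_k>z)=1/K$, and visible activation $\sum_ka_k(1+u_k)/2$. As $t\to\infty$, the visible density $q_t$ converges pointwise to the density $q$ obtained from the activation $\sum_ka_k\mathbf 1\{Z_k>z\}$. The activations are uniformly bounded, so $|\log q_t(x)|\le C(1+|x|^2)$ uniformly in $t$. Hence both divergences from $P$ pass to the limit. Now
$$
q\ge(1-1/K)^{K-1}p_K\ge p_K/e.
$$
This gives $\mathrm{KL}(P\|q)\le1+\mathrm{KL}(P\|P_K)$ and $\mathrm{TV}(P_K,q)\le1-1/e$. The theorem follows from (1) and Pinsker's inequality. ∎

A second hidden layer removes the loss, by a standard staircase construction. Take one top unit $u$, with $k/K$-quantiles $\tau_k$, and let the first hidden layer approximate the indicators $\mathbf 1\{u>\tau_k\}$. The activation $a_1+\sum_{k<K}(a_{k+1}-a_k)\mathbf 1\{u>\tau_k\}$ then produces $P_K$ itself.

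### 3.2 Curved data cost the full nat

The construction in Theorem 3.1 looks wasteful. It uses only nearly binary units, and it makes no use of the outcomes in which several of them are on. Nevertheless, on curved data it cannot be improved.

Call a law on $\mathbb R^d$ *curved* if it is the law of $F(\omega)$, where:

- $\omega$ has a density on a connected open set $U\subset\mathbb R^p$;
- $F:U\to\mathbb R^d$ is real analytic;
- $F(U)$ lies in no affine subspace of dimension $\max_{x\in U}\operatorname{rank}DF(x)$.

Examples include all laws with a density on a circle, a sphere, a cylinder or a saddle.

**Theorem 3.2.** *Suppose that $P_n$ converges weakly to a curved law. For any $Q_n\in\mathcal L$,*
$$
\liminf_n\mathrm{KL}(P_n\|Q_n)\ge1,\qquad\liminf_n\mathrm{TV}(P_n,Q_n)\ge1-1/e .
$$

We describe the idea here and give the proof in Appendix A. After projecting out the flat directions of the manifold, a small translation moves almost every point of a small piece off that piece. A sum with infinitely many active terms is nearly invariant under suitable small perturbations, so it cannot spread mass over the manifold. What remains is a discrete shift plus a random walk stopped at a Poisson time. This walk visits the relevant part of the manifold at most once, and never at time zero. The bound follows because a Poisson variable takes any given positive value with probability at most $1/e$. The proof must also allow the $Q_n$ to have huge summands that cancel one another.

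Three hidden units already give an extremal example. Let $t=\sigma(Z)$ be a top unit. Connect it to two hidden units with weights $1$ and $2$, and connect each of those to its own visible unit with weight $1$. Set all biases to zero and give the four lower units precision $\nu$. As $\nu\to\infty$, the law $P^\nu$ of this network converges to that of
$$
(\sigma(t),\sigma(2t)). \tag{2}
$$
This law is curved, because $\sigma(2t)=2\sigma(t)/(1+\sigma(t)^2)$ is not an affine function of $\sigma(t)$. Theorems 3.1 and 3.2 give $\Delta(P^\nu)\to1$ and $\Delta^{\mathrm{TV}}(P^\nu)\to1-1/e$. Adding visible units cannot decrease either quantity. Thus, for every $d\ge2$,
$$
\sup_P\Delta(P)=1,\qquad\sup_P\Delta^{\mathrm{TV}}(P)=1-1/e,
$$
where $P$ ranges over the laws of finite networks with $d$ visible units.

### 3.3 A typical CIBP network is extremal

In the CIBP, the units of layer $m$ are the customers of an IBP with parameters $\alpha^{(m)},\beta^{(m)}>0$. The dishes they choose are their parents in layer $m+1$. Given the hyperparameters, all weights, biases and precisions are independent. Within a layer, the weights share a nondegenerate Gaussian law, as do the biases, and the precisions share a gamma law. Adams et al. prove that the cascade terminates almost surely when the $\alpha^{(m)}$ and $\beta^{(m)}$ are bounded.

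**Theorem 3.3.** *Let the hyperparameters be fixed, or drawn from a distribution that does not depend on $d$, and suppose that the cascade terminates almost surely. Let $P_d$ be the law of a network with $d$ visible units drawn from this prior. As $d\to\infty$,*
$$
\Delta(P_d)\to1\quad\text{and}\quad\Delta^{\mathrm{TV}}(P_d)\to1-1/e\qquad\text{in probability.}
$$

*Proof.* Condition on the hyperparameters. For each layer, run an independent IBP with infinitely many customers, numbering the dishes in order of appearance. Attach parameters to all units and edges. The first $d$ visible units and their ancestors then form a draw from the prior, simultaneously for every $d$. We prove almost sure convergence in this coupling.

We use the beta process representation of the IBP (Thibaux and Jordan, 2007). Conditionally on an infinite sequence $p_k\in(0,1)$ with $\sum_kp_k<\infty$, each customer takes dish $k$ with probability $p_k$, and all choices are independent. A customer takes dish $k$ and no other with probability $p_k\prod_{l\ne k}(1-p_l)>0$. Almost surely, therefore, every hidden unit is the only parent of infinitely many units. The triples (weight, bias, precision) of these children are almost surely dense in $\mathbb R^2\times(0,\infty)$.

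Fix such a realization, and let $t$ be the value of the first unit in layer $2$. It has a density on $(-1,1)$. Among its single-parent children, choose two sequences whose triples tend to $(1,0,\infty)$ and $(2,0,\infty)$. Below each chosen unit, choose a single-parent visible child, in such a way that these triples tend to $(1,0,\infty)$. The resulting pairs of visible variables converge in law to the curved law (2).

By Theorem 3.2, for every $\varepsilon>0$ one of these pairs has divergence at least $1-\varepsilon$, and total variation distance at least $1-1/e-\varepsilon$, from every law in $\mathcal L$. Marginalization preserves $\mathcal L$ and does not increase either divergence. The same bounds therefore hold for $P_d$ as soon as the first $d$ visible units include that pair. Theorem 3.1 supplies the upper bounds. ∎

## 4. Belief Networks of Limited Width

Theorem 3.1 uses a number of hidden units that is exponential in $d$. This is necessary even when the deep network is sparse and its parameters are bounded.

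**Theorem 4.1.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. For every sufficiently large $d$ there is a network with $d$ visible units, and at most $2d$ hidden units in two layers, whose law $P$ satisfies*
$$
\max\{1-\varepsilon,\ cd-\log K\}\le\Delta_K(P)\le1+e^{Cd}/K\qquad\text{for all }K\ge2 .
$$
*Its in-degrees are at most two. Its out-degrees, weights, biases and log-precisions are bounded in absolute value by $C$.*

The top layer holds a random bit for each vertex of an expander graph, and the next layer forms the products of these bits along the edges. Flipping two large disjoint sets of bits has a nonadditive effect, because many edges join the two sets. The data therefore lie near a set in which every parallelogram has a short side. A sum of independent terms that covers the data must produce parallelograms with two long sides, unless it has exponentially many terms. Appendix B gives the proof.

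## 5. Discussion

We have determined how much depth can add to a nonlinear Gaussian belief network when width is free. The gain is at most one nat per observed vector, and the CIBP prior approaches this bound as the number of visible units grows. Although one nat is a small difference in the likelihood of an image, it comes here with a total variation error of about $0.63$. When width is subexponential, the gain can instead be proportional to the dimension.

Universal approximation is known for restricted Boltzmann machines (Le Roux and Bengio, 2008), for shallow directed networks with binary outputs (Montúfar, 2015), and for deep belief networks with continuous outputs (Sieber and Gehringer, 2022). Our obstruction requires independent hidden units together with visible units that are invertible functions of their noisy activations, so it does not conflict with these results. Theorem 4.1 is in the spirit of depth separations for function approximation (Eldan and Shamir, 2016). Such separations disappear at unbounded width, whereas that of Theorem 3.2 persists. The upper bound uses the classical fact that a compound Poisson law of rate one dominates $1/e$ times its jump law. Theis, van den Oord and Bethge (2016) stressed that a model can misplace most of its mass at a constant cost in log likelihood.

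The closest mathematical work is on the Littlewood–Offord problem. Fox, Kwan and Sauermann (2021) show that a linear combination of independent Bernoulli($p$) variables takes any given nonzero value with probability at most $1/e+o(1)$ as $p\to0$. Fox, Kwan and Spink (2023), and subsequently Grebennikov and Kwan (2025), bound the probability that a sum of many randomly signed vectors lies in a suitably regular set containing no line segment. Theorem A.1 below allows summands with arbitrary laws and manifolds that contain lines. It also holds for limits of such sums, which is what an approximation bound requires.

Several devices in our proofs come from this literature. The single-visit argument is a version of the antichain method of Erdős (1945) and Lubell (1966). Intersections of a set with its translates are central to Fox, Kwan and Spink. The four-point inequality in Appendix B is the decoupling inequality used by Costello, Tao and Vu (2006).

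Our results concern approximation error and do not address the difficulty of fitting either model. Theorems 3.2 and 3.3 give no rate of convergence. A rate would show whether the limit is visible at the image sizes used in practice, and finding one is a natural next step.

## Appendix A: Proof of the General Lower Bound

We prove a bound on how much mass a limit of independent sums can spread over a manifold, and then deduce Theorem 3.2.

Fix $r\ge1$, and let $\mathcal H$ be $r$-dimensional Hausdorff measure on $\mathbb R^d$. A *patch* is a set $M$ with two properties:

- In some orthonormal coordinates, $M$ is the graph over a closed ball in $\mathbb R^r$ of a map that is analytic near that ball.
- Each nonzero vector is tangent to $M$ only at an $\mathcal H$-null set of points.

A finite measure is *spread* if it is absolutely continuous with respect to $\mathcal H$ and is carried by a countable union of patches. To allow mass to escape, we take limits in the one-point compactification $\overline{\mathbb R}^d=\mathbb R^d\cup\{\infty\}$.

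**Theorem A.1.** *Let $Q$ be a weak limit on $\overline{\mathbb R}^d$ of laws in $\mathcal L$. Every spread measure dominated by $Q$ has total mass at most $1/e$.*

Let $\mathcal M$ be a countable union of patches. The Lebesgue decomposition of $Q$ with respect to the $\sigma$-finite measure $\mathcal H|_{\mathcal M}$ gives a Borel set $B$ such that
$$
B\subset\mathcal M,\qquad\mathcal H(\mathcal M\setminus B)=0,\qquad Q|_B\ll\mathcal H. \tag{3}
$$
A spread measure carried by $\mathcal M$ is carried by $B$. The theorem is thus equivalent to the statement that $Q(B)\le1/e$ whenever (3) holds.

### A.1 Translates of patches

**Lemma A.2.** *Let $\mathcal M$ be a countable union of patches.*

1. *For each patch $M$ there is $h>0$ such that $\mathcal H(M\cap(M+z))=0$ whenever $0<|z|<h$.*
2. *Only countably many $z$ satisfy $\mathcal H(\mathcal M\cap(\mathcal M+z))>0$.*
3. *For each $v\ne0$, one can delete a null set from $\mathcal M$ so that the remainder meets every line parallel to $v$ in a countable set.*

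*Proof.* Let $M$ be the graph of $f$. If the first claim fails, there are nonzero $z_n=(s_n,t_n)\to0$ such that $f(x)-f(x-s_n)=t_n$ on a set of positive measure. For large $n$, analyticity extends this identity to the whole ball. Pass to a subsequence with $z_n/|z_n|\to(s,t)$. Dividing the identity by $|z_n|$ and taking the limit gives $Df(x)s=t$ for every $x$. The unit vector $(s,t)$ is then tangent everywhere, a contradiction.

For the second claim, take patches $M$ and $M'$. As $z$ ranges over any ball of sufficiently small radius, the sets $M\cap(M'+z)$ have pairwise null intersections, by the first claim for $M'$. Since $\mathcal H(M)<\infty$, only countably many of them have positive measure. Now take a union over countably many balls and pairs of patches.

For the third claim, delete from each patch the points at which $v$ is tangent to it. Every remaining point is isolated in the intersection of that patch with the line through the point parallel to $v$. ∎

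### A.2 Convergent sums

**Lemma A.3.** *The conclusion of Theorem A.1 holds when $Q$ is the law of*
$$
X=G+\sum_{i\ge1}\xi_iv_i, \tag{4}
$$
*where all the terms are independent, $G$ is infinitely divisible, the $v_i$ are fixed unit vectors, and the series converges almost surely.*

*Proof.* The Gaussian part of $G$ is a finite sum of independent one-dimensional terms, so we move it into the series. Let $\Pi$ be the Lévy measure of $G$. Let $B$ satisfy (3), and assume that $Q(B)>0$. Choose a patch $M$ such that $B_0=B\cap M$ has $Q(B_0)>0$, and take $h$ from Lemma A.2(1).

We first observe that no sequence of random pairs $(Y_n,Y_n')$ has all three of the following properties:

- (a) Both marginal laws converge to $Q$ in total variation.
- (b) $Y_n-Y_n'\to0$ in probability.
- (c) $\mathbb P(Y_n\in B_0,\ Y_n'\in B_0,\ |Y_n-Y_n'|<h)=0$.

Indeed, approximate $\mathbf 1_{B_0}$ in $L^1(Q)$ by bounded uniformly continuous functions. Then (a) and (b) give $\mathbb E|\mathbf 1_{B_0}(Y_n)-\mathbf 1_{B_0}(Y_n')|\to0$. The probability in (c) therefore tends to $Q(B_0)>0$.

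*Step 1: on $\{X\in B\}$, each $\xi_i$ is almost surely at an atom of its law.* Apply Lemma A.2(3) to $v_i$. Since $Q|_B\ll\mathcal H$, on this event $X$ almost surely avoids the deleted set. Given the other summands, $\xi_i$ is then confined to a countable set. The points of that set that are not atoms have total probability zero.

*Step 2: if the $\xi_i'$ are independent copies of the $\xi_i$, then $\sum_i\mathbb P(\xi_i\ne\xi_i')<\infty$.* Suppose instead that $\lambda_n=\sum_{i\le n}\mathbb P(\xi_i\ne\xi_i')\to\infty$. Let $X^{(i)}$ be $X$ with $\xi_i$ replaced by $\xi_i'$. Give $(Y_n,Y_n')$ the symmetric law
$$
\lambda_n^{-1}\sum_{i\le n}\mathbb P\big((X,X^{(i)})\in\cdot\,,\ \xi_i\ne\xi_i'\big).
$$
Its first marginal is the law of $X$ reweighted by $R_n/\lambda_n$, where $R_n=\sum_{i\le n}\mathbb P(\xi_i'\ne\xi_i\mid\xi_i)$. This is a sum of independent $[0,1]$-valued variables with mean $\lambda_n$. Hence $\mathbb E|R_n/\lambda_n-1|\le\lambda_n^{-1/2}$, which proves (a).

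Convergence of the series gives $\xi_i-\xi_i'\to0$ almost surely. By the second Borel–Cantelli lemma, $\sum_i\mathbb P(|\xi_i-\xi_i'|>s)<\infty$ for every $s>0$. This proves (b).

If $X$ and $X^{(i)}$ both lie in $B_0$, Step 1 places their difference $z$ almost surely in a fixed countable set. For each such $z$ with $0<|z|<h$, the set $B_0\cap(B_0-z)$ is $\mathcal H$-null and hence $Q$-null. This proves (c), and we have a contradiction.

*Step 3: $\Pi$ is finite.* Otherwise, choose annuli $A_n=\{s_n<|z|<1/n\}$ with $s_n>0$ and $\Pi(A_n)\to\infty$. Draw $J_n$, independently of $X$, from the normalized restriction of $\Pi$ to $A_n$. Consider the pairs $(X,X+J_n)$.

The jumps of $G$ in $A_n$ form an independent compound Poisson summand, and adding $J_n$ increases their number by one. The total variation distance between a Poisson variable and its shift by one tends to zero as the mean grows. This gives (a). Property (b) holds because $|J_n|<1/n$. Property (c) follows by conditioning on $J_n$ and applying Lemma A.2(1). This is again a contradiction.

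*Step 4: a single visit.* Split $\Pi$ into its atomic and nonatomic parts. We can then write
$$
X=Y+S_N,
$$
where $(S_k)$ is a random walk from $0$ with nonatomic steps, $N$ is Poisson with some finite mean $\lambda$, and $Y$, $N$ and the walk are independent. The variable $Y$ collects the series, a constant and the finitely many atomic jumps.

The probability $\mathbb P(\xi_i=\xi_i')$ is at most the largest point mass of $\xi_i$. By Step 2 there are therefore constants $a_i$ with $\sum_i\mathbb P(\xi_i\ne a_i)<\infty$, so almost surely $\xi_i=a_i$ for all but finitely many $i$. Together with Step 1, this shows that on $\{X\in B\}$ the variable $Y$ lies almost surely in a fixed countable set. It suffices to prove $\mathbb P(y+S_N\in B)\le1/e$ for every atom $y$ of $Y$.

Fix such a $y$. It is an atom of $Q$, since $\mathbb P(N=0)>0$, and so $y\notin B$. This settles the case $\lambda=0$. If $\lambda>0$, the law of each $y+S_k$ is dominated by a multiple of $Q$. Its restriction to $B$ is thus absolutely continuous with respect to $\mathcal H$.

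For $k<l$, the increment $S_l-S_k$ is nonatomic and independent of $S_k$. By Lemma A.2(2), its value $z$ almost surely makes $B\cap(B-z)$ null. The events $\{y+S_k\in B\}$ are therefore almost surely disjoint, and
$$
\mathbb P(y+S_N\in B)=\sum_{k\ge1}\frac{e^{-\lambda}\lambda^k}{k!}\,\mathbb P(y+S_k\in B)
\le\max_{k\ge1}\frac{e^{-\lambda}\lambda^k}{k!}\le\max_{k\ge1}\frac{e^{-k}k^k}{k!}=\frac1e .
$$
The last equality holds because successive terms have ratio $(1+1/k)^k/e<1$. ∎

### A.3 Sums that may escape to infinity

The approximating laws need not be tight, and their large summands may cancel. The next lemma shows that such cancellations contribute only countably many shifts.

**Lemma A.4.** *Let $X_n=c_n+\sum_i\xi_{n,i}v_{n,i}$ have laws in $\bigcup_K\mathcal L_K$. Suppose that $X_n$ converges in law on $\overline{\mathbb R}^d$ to $X$, with $\mathbb P(X\ne\infty)>0$. Then there are a countable set $\Gamma$ and a coupling of $X$ with a variable $X^*$ of the form (4) such that $X-X^*\in\Gamma$ almost surely on $\{X\ne\infty\}$.*

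*Proof.* We use the inequality of Esseen (1968). For independent real variables $T_i$ with independent copies $T_i'$, and for $L\ge1$,
$$
\sup_a\mathbb P\Big(\sum_iT_i\in[a,a+L]\Big)\le CL\Big(\sum_i\mathbb E\min\{(T_i-T_i')^2,1\}\Big)^{-1/2},
$$
where $C$ is absolute. For large $n$, some fixed ball contains $X_n$ with probability bounded away from zero. Applying the inequality to each coordinate shows that $\sum_i\mathbb E\min\{(\xi_{n,i}-\xi_{n,i}')^2,1\}$ is bounded in $n$. By Fubini's theorem we may shift each $\xi_{n,i}$ by a constant, adjusting $c_n$, so that
$$
q_{n,i}=\mathbb E\min\{\xi_{n,i}^2,1\}\qquad\text{satisfies}\qquad\sum_iq_{n,i}\le C_1 .
$$
Pad each sum with zeros and order its terms by decreasing $q_{n,i}$. Then $q_{n,i}\le C_1/i$.

*Construction of $X^*$.* Write $\xi_{n,i}=k_{n,i}+\zeta_{n,i}$, where $k_{n,i}$ is a nearest integer. Pass to a subsequence along which, for every $i$, we have $q_{n,i}\to q_i$, $v_{n,i}\to v_i$ and $\zeta_{n,i}\to\zeta_i$ in law. Then $\sum_iq_i\le C_1$. Choose $m_n\to\infty$ so slowly that $\sum_{i\le m_n}|q_{n,i}-q_i|\to0$. For each fixed $m$,
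$$
\limsup_n\sum_{m<i\le m_n}q_{n,i}\le\sum_{i>m}q_i. \tag{5}
$$

For $i\le m_n$, put $Y_{n,i}=\zeta_{n,i}v_{n,i}$. For $i>m_n$, let $Y_{n,i}$ be $\xi_{n,i}v_{n,i}$ minus a nearest point of $\mathbb Z^d$. In both cases $\mathbb E|Y_{n,i}|^2\le d\,q_{n,i}$. Define
$$
X_n^*=\sum_i(Y_{n,i}-\mathbb EY_{n,i}).
$$
These variables have bounded second moments.

By (5), the part of this sum with $i\le m_n$ converges in law to $\sum_i(\zeta_i-\mathbb E\zeta_i)v_i$, with independent $\zeta_i$. This series converges almost surely because its variances are summable. The remaining part is independent of the first and is tight, and each of its terms has second moment at most $dC_1/m_n\to0$. By Khintchine's theorem, any limit of sums of independent, uniformly negligible terms is infinitely divisible (Sato, 1999, Section 9). Along a subsequence, therefore, $(X_n,X_n^*)$ converges in law to a pair $(X,X^*)$ with $X^*$ of the form (4).

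*The difference is countably valued.* For some deterministic $c_n'$,
$$
X_n-X_n^*\in c_n'+\sum_{i\le m_n}k_{n,i}v_{n,i}+\mathbb Z^d. \tag{6}
$$
Fix $R,\varepsilon>0$, and choose $m\ge1$ with $\sum_{i>m}q_i<\varepsilon$. We discard three events.

- Some $k_{n,i}$ with $m<i\le m_n$ is nonzero. Since $\mathbb P(k_{n,i}\ne0)\le4q_{n,i}$, this has probability at most $4\varepsilon$ for large $n$, by (5).
- We have $|X_n|<R$, and some $k_{n,i}$ with $i\le m$ takes a value whose probability is less than $\eta=\varepsilon/(m(2R+2))$. Given the other summands, $|X_n|<R$ confines $k_{n,i}$ to at most $2R+2$ integers. So this event has probability at most $\varepsilon$.
- We have $|X_n^*|>R'$, where $R'$ is chosen to make this probability at most $\varepsilon$ for all $n$.

Suppose that $|X_n|<R$ and that none of these events occurs. By (6), $X_n-X_n^*$ lies in one of at most $\eta^{-m}$ deterministic cosets of $\mathbb Z^d$, and it has norm at most $R+R'$. It thus belongs to a deterministic set $\Gamma_n$ whose radius and cardinality are bounded in $n$. We may assume that $0\in\Gamma_n$.

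Along a further subsequence, $\Gamma_n$ converges in Hausdorff distance to a finite set $\Gamma_{R,\varepsilon}$. Apply the portmanteau theorem to the open sets
$$
\{(x,x^*):|x|<R,\ \operatorname{dist}(x-x^*,\Gamma_{R,\varepsilon})>s\},
$$
and let $s\downarrow0$. This gives $\mathbb P(|X|<R,\ X-X^*\notin\Gamma_{R,\varepsilon})\le6\varepsilon$. The law of $(X,X^*)$ was fixed before $R$ and $\varepsilon$ were chosen, so $\Gamma=\bigcup_j\Gamma_{j,1/j}$ has the required property. ∎

*Proof of Theorem A.1.* By a diagonal argument, $Q$ is a limit of laws in $\bigcup_K\mathcal L_K$. Let $B$ satisfy (3) with $Q(B)>0$, and apply Lemma A.4. The measure $\mathbb P(X^*\in\cdot\,,\ X\in B)$ is dominated by a countable sum of translates of $Q|_B$, so it is spread. It is also dominated by the law of $X^*$, and its mass is $Q(B)$. Lemma A.3 gives $Q(B)\le1/e$. ∎

### A.4 Proof of Theorem 3.2

Let $P$ be the curved limit, given by $F:U\to\mathbb R^d$, and let $\rho$ be the maximal rank of $DF$. By analyticity, the open set $U_0$ on which the rank equals $\rho$ has full measure in $U$. For $x\in U_0$, let $T_x$ be the range of $DF(x)$, and put $V=\bigcap_{x\in U_0}T_x$.

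If $\dim V=\rho$, then $DF$ takes values in $V$ throughout $U$. The image $F(U)$ would then lie in a translate of $V$, contrary to the definition of a curved law. Hence $r=\rho-\dim V\ge1$.

If $v\notin V$, some minor of order $\rho+1$ of the matrix $[DF(x),v]$ is a nonzero analytic function of $x$. Thus
$$
v\notin T_x\quad\text{for almost every }x. \tag{7}
$$

Let $\pi$ be the orthogonal projection onto $V^\perp$. On $U_0$, the map $\pi F$ has constant rank $r$, and its derivative has range $T_x\cap V^\perp$. By the rank theorem, it is locally a submersion onto an $r$-dimensional analytic graph. A subset of that graph is null exactly when its preimage under the submersion is null. By (7), the parts of these graphs that lie over closed balls are patches in $V^\perp$. Countably many neighborhoods cover $U_0$, so the projected law $\pi P$ is spread.

Choose a subsequence that realizes either lower limit in the theorem. Pass to a further subsequence along which $\pi Q_n$ converges to a law $Q$ on the compactification of $V^\perp$. Take $B$ as in (3) for a union of patches carrying $\pi P$. Then $\pi P(B)=1$, while $Q(B)\le1/e$ by Theorem A.1. Consequently
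$$
\mathrm{KL}(\pi P\|Q)\ge-\log Q(B)\ge1,\qquad\mathrm{TV}(\pi P,Q)\ge1-1/e .
$$
Both divergences are jointly lower semicontinuous under weak convergence, and neither increases under $\pi$. The theorem follows. ∎

## Appendix B: Proof of the Width Lower Bound

**Lemma B.1.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$, let $D>0$ and $0<\delta<1$, and let $T$ be a Borel set. Suppose that any $y_1,\dots,y_4\in T$ with $y_1-y_2=y_3-y_4$ satisfy*
$$
\min\{\|y_1-y_2\|,\|y_1-y_3\|\}\le D .
$$
*Suppose also that $P(T^c)\le\delta$, and that the closed $4D$-neighborhood of every line, in this seminorm, has $P$-measure at most $\delta$. Then every $Q\in\mathcal L_K$ satisfies*
$$
1-\mathrm{TV}(P,Q)\le4K\delta^{1/9}.
$$

*Proof.* Put $\eta=\delta^{4/9}$. Call a point $y$ *heavy* for a random vector $Y$ if $\mathbb P(\|Y-y\|\le D)\ge\eta$, and *light* otherwise. A set of heavy points at mutual distances greater than $2D$ has at most $1/\eta$ members. The heavy points are therefore covered by at most $1/\eta$ balls of radius $2D$.

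Let $Y$ and $Z$ be independent. Let $A(Y,Z)$ be the event that $Y+Z\in T$ and that both variables take light values. With independent copies $Y'$ and $Z'$, two applications of the Cauchy–Schwarz inequality give
$$
\mathbb P(A(Y,Z))^4\le\mathbb P\big(A(Y,Z)\cap A(Y',Z)\cap A(Y,Z')\cap A(Y',Z')\big)\le2\eta. \tag{8}
$$
The last step holds because the four events force $\|Y-Y'\|\le D$ or $\|Z-Z'\|\le D$, with $Y$ and $Z$ light.

Let $X=c+\sum_{i\le K}\xi_iv_i$ have law $Q$. Put $Y_i=\sum_{j\le i}\xi_jv_j$ and $Z_i=X-Y_i$. Suppose that $X\in T$ and that none of the events $A(Y_i,Z_i)$ occurs. Let $i\ge1$ be the first index for which $Z_i$ is heavy; one exists because $Z_K$ is constant. Then $Y_{i-1}$ is heavy, either because it is constant or because $Z_{i-1}$ is light. Hence
$$
X=Y_{i-1}+\xi_iv_i+Z_i
$$
lies within $4D$ of one of at most $\eta^{-2}$ fixed lines parallel to $v_i$.

Let $B$ be $T$ with the $4D$-neighborhoods of all these lines removed, for $i=1,\dots,K$. By (8), $Q(B)\le K(2\eta)^{1/4}$. Also $P(B^c)\le\delta+K\eta^{-2}\delta$. The lemma follows from $1-\mathrm{TV}(P,Q)\le Q(B)+P(B^c)$. ∎

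*Proof of Theorem 4.1.* Put $\theta=10^{-4}$, $\tau=1/400$ and $D=1/50$.

For every fixed even $g\ge4$ and all large $n$, Friedman's theorem supplies a $g$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt g$. By the expander mixing lemma, disjoint vertex sets $I$ and $J$ are joined by at least $g|I||J|/n-3\sqrt{g|I||J|}$ edges. Both results are in Hoory, Linial and Wigderson (2006). Fix $g$ so large that this number is at least $n$ whenever $|I|,|J|\ge\theta n$. Add a loop at each vertex, and let $E$ be the resulting edge set.

*The network.* Let $\Lambda$ be a large constant. The network has a top unit for each vertex $i$, and a hidden and a visible unit for each $e=\{i,j\}\in E$:
$$
u_i=\sigma(\Lambda Z_i),\qquad u_e=\sigma\big(\Lambda(u_i+u_j-1)+Z_e\big),\qquad x_e=\Lambda(1+u_e)/2+Z_e' .
$$
Here $i=j$ for a loop, and all the noise variables are independent standard Gaussians. The bits $b_i=\mathbf 1\{Z_i>0\}$ are uniform. Put $F(b)=(b_ib_j)_{\{i,j\}\in E}$ and $X=(x_e/\Lambda)_{e\in E}$.

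If $|u_i|,|u_j|\ge3/4$ and $|Z_e|\le\Lambda/4$, then $(1+u_e)/2$ is within $1-\sigma(\Lambda/4)$ of $b_ib_j$. The numbers of vertices and of edges that violate these conditions are binomial, with success probabilities tending to zero as $\Lambda\to\infty$. The degrees are bounded, and $|(Z_e')_{e\in E}|\le2\sqrt{|E|}$ except with exponentially small probability. Hoeffding's inequality therefore lets us fix $\Lambda$ and $c_1>0$ such that, for large $n$,
$$
\mathbb P\big(|X-F(b)|>\tau\sqrt n\big)\le e^{-c_1n}. \tag{9}
$$

Let $T$ be the closed Euclidean $\tau\sqrt n$-neighborhood of $F(\{0,1\}^n)$. Let $\|y\|$ be $n^{-1/2}$ times the Euclidean norm of the loop coordinates of $y$. We check the remaining hypotheses of Lemma B.1 for the law of $X$.

*Parallelograms.* Suppose that $y_1-y_2=y_3-y_4$ and that each $y_a$ is within Euclidean distance $\tau\sqrt n$ of $F(b^a)$. The integer vector
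$$
w=F(b^1)-F(b^2)-F(b^3)+F(b^4)
$$
has at most $16\tau^2n=\theta n$ nonzero entries. Among the vertices whose loop entry of $w$ vanishes, let $I$ consist of those with $b_i^1\ne b_i^2$, and $J$ of those with $b_j^1\ne b_j^3$.

On $I$ we must have $b^3=b^1$ and $b^4=b^2$. On $J$ we must have $b^2=b^1$ and $b^4=b^3$. The two sets are therefore disjoint, and each edge between $i\in I$ and $j\in J$ has
$$
w_{\{i,j\}}=(b_i^1-b_i^2)(b_j^1-b_j^3)\ne0 .
$$
There are fewer than $n$ such edges, so $\min\{|I|,|J|\}<\theta n$. It follows that $b^1$ differs from $b^2$ or from $b^3$ in at most $2\theta n$ places. The corresponding side has seminorm at most $\sqrt{2\theta}+2\tau\le D$.

*Lines.* Suppose that $X$ is within $4D$ of a given line and that $|X-F(b)|\le\tau\sqrt n$. Then $F(b)$ is within $0.1$ of the line in the seminorm. The set $F(\{0,1\}^n)$ has seminorm diameter $1$, so the relevant part of the line has diameter at most $1.2$. Thus $F(b)$ lies in one of three fixed balls of radius $0.3$.

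The bit strings in each such ball lie in a Hamming ball of radius $0.36n$ about any one of them. By Hoeffding's inequality, this has probability at most $e^{-2(0.14)^2n}$. Together with (9), this shows that Lemma B.1 applies with $\delta=e^{-c_2n}$ for some $c_2>0$.

*Conclusion.* We use the Bretagnolle–Huber inequality $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). Since $\mathcal S_K\subset\mathcal L_{K+|E|}$, and the latter class is invariant under scaling, the network above satisfies
$$
\Delta_K\ge c_2n/9-\log\big(8(K+|E|)\big). \tag{10}
$$

Given a large $d$, take the largest $n$ with $|E|+2\le d$. Add a disjoint copy of the five-unit network of Section 3.2, with a fixed $\nu$ for which $\Delta(P^\nu)\ge1-\varepsilon$. Add parentless visible units with bias $0$ and precision $1$ until there are $d$ visible units. The resulting network meets the stated bounds on size, degrees and parameters.

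By marginalization, both (10) and the bound $1-\varepsilon$ hold for its law. Since $n$ is proportional to $d$, (10) gives $\Delta_K\ge cd-\log K$ for large $d$. Finally, $R^2=O(d)$ for this network, so Theorem 3.1 gives the upper bound. ∎
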